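# Large Deviations of the Generalization Error for Frozen Feature Models in the Student-Teacher Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with frozen hidden layers and too few features reaches an error plateau for a typical teacher. We ask what fraction of teachers it learns beyond the plateau, for single-neuron teachers and standard Gaussian inputs in dimension $N$. For every set of frozen features, of any depth and width, we prove that the exponential rate of this fraction is given by a variational problem over one mean vector and one covariance matrix. The proof rests on a general fact: after conditioning on $o(N)$ nats, every random unit vector has approximately Gaussian moments of each fixed order, in trace norm.

For the random feature model of width $N^{\ell+\delta}\le K\le N^{\ell+1-\delta}$, with an integer $\ell\ge1$ and a non-polynomial activation, the rate is that of a single well-aligned student vector. For the best possible $K$ features, we compute the rate at all polynomial widths. For activations with a power-law Hermite tail, such as ReLU, we also compute it at all larger widths up to $e^{O(N)}$.

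## 1 Introduction

Wide neural networks are often studied in the lazy regime, where the features stay fixed and only a linear readout is learned. The random feature model (RFM) of Rahimi and Recht (2007) is the simplest example. Its error depends on how well the frozen features happen to suit the task. A theory of its limitations should therefore describe the favourable tasks as well as the typical ones.

Worschech and Rosenow (2023) studied an RFM with $K$ hidden units that learns a single teacher neuron online in dimension $N$. They computed the plateau of the generalization error for $K\propto N$. They then asked how likely the student is to do better, and made the ansatz that this requires one student vector with a large overlap $R$ with the teacher. Such an overlap has probability about $(1-R^2)^{N/2}$ per vector, which led them to exponential widths.

This ansatz does not govern the typical error, which already vanishes when $K$ outgrows every power of $N$ (Ghorbani et al., 2021). The question behind it remains: *what fraction of teachers can a frozen network learn to a prescribed error, and by which mechanism?* We study this question for single-neuron teachers and standard Gaussian inputs.

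Our main result, Theorem 1, holds for every frozen network and every square-integrable activation. It shows that the volume of learnable teachers is determined, on the exponential scale, by two order parameters: a mean and a covariance. No randomness or symmetry of the features is assumed. The result follows from Theorem 2, an approximate Wick theorem for arbitrary distributions on the sphere.

We then compute the volume in three settings.

- For the RFM with $N^{\ell+\delta}\le K\le N^{\ell+1-\delta}$, $\ell\ge1$, and a nonzero plateau, the single-overlap ansatz gives the exact rate (Theorem 3).
- For optimal features, we obtain the rate at all polynomial widths. This includes the widths $K\propto N^\ell$, where the spectrum of the covariance matters (Theorem 4).
- For optimal features at superpolynomial widths $K\le e^{O(N)}$, the error vanishes. We find its sharp asymptotics for activations with a power-law Hermite tail (Theorem 5). For ReLU, reducing the error by a further factor $x<1$ costs a factor $x^{N/3+o(N)}$ in volume.

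## 2 Related work

The typical error of the RFM is known at polynomial widths (Ghorbani et al., 2021; Hu et al., 2024). Dimension-free formulas hold under concentration assumptions on the features (Defilippis et al., 2024). Lower bounds for arbitrary features concern the average or the worst teacher (Barron, 1993; Yehudai and Shamir, 2019; Wu and Long, 2022). Combined with concentration of measure, they show that favourable teachers are rare, but do not give the rate. Bartolucci et al. (2026) study large deviations of the optimal loss in linear regression.

Our volume is analogous to that of Gardner (1988), with the student fixed and the teacher varying. Optimizing it over the features is a version of the nonlinear Kolmogorov width of Temlyakov (1998). Features with a common direction, which appear in our constructions, arise after one large gradient step (Ba et al., 2022). Dandi et al. (2024) showed that, at proportional sizes, they learn only functions that are linear conditionally on that direction.

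For a linear teacher, our volume is governed by a rank-one spherical integral (Guionnet and Maïda, 2005). The mean-field theory of nonlinear large deviations (Chatterjee and Dembo, 2016; Eldan, 2018) requires gradients of low complexity. That condition fails here even for a linear teacher.

Conditioning on a little information to control *covariances* is the pinning method (Montanari, 2008; Eldan, 2020; El Alaoui and Montanari, 2022). We use it with an entropy potential, as in Brandão and Harrow (2013). Closeness of moment operators to those of Gaussian-type ensembles has been proved for quantum states generated with sufficient randomness (Mok et al., 2026). To our knowledge, the statement for arbitrary distributions is new.

Section 6 also borrows three known devices: the doubling argument for Gaussian extremizers (Lieb, 1990; Geng and Nair, 2014), the enlargement of a subspace by Chebyshev polynomials (compare Eldar and Harrow, 2017), and readouts built by sampling an integral representation (Bach, 2017).

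## 3 Setup

The input is $\xi\sim\mathcal N(0,I_N)$. Weight vectors have unit length, and $\mu$ is the uniform distribution on the unit sphere. The teacher is $\zeta_B(\xi)=g(B\cdot\xi)$, where
$$g=\sum_k a_k\mathrm{He}_k/\sqrt{k!}$$
is fixed, nonzero and square integrable. The Hermite expansion identifies $\mathcal H=L^2(\mathcal N(0,I_N))$ with $\bigoplus_k\mathrm{Sym}^k(\mathbb R^N)$, and gives
$$\zeta_B=(a_kB^{\otimes k})_{k\ge0},\qquad \langle\zeta_B,\zeta_J\rangle=\kappa(B\cdot J),\qquad \kappa(z)=\sum_ka_k^2z^k.$$
For $g(x)=\mathrm{erf}(x/\sqrt2)$ we have $\kappa(z)=\frac2\pi\arcsin\frac z2$. For ReLU we have $\kappa(z)=\frac1{2\pi}[\sqrt{1-z^2}+z(\pi-\arccos z)]$.

The student is $\sum_{i\le K}c_i\varphi_i$ with arbitrary frozen features $\varphi_i\in\mathcal H$. The RFM has $\varphi_i=\zeta_{J_i}$ with independent $J_i\sim\mu$. If $V$ is the span of the features, the asymptotic generalization error is
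$$\epsilon(V,B)=\tfrac12\operatorname{dist}(\zeta_B,V)^2.$$
More generally, for an operator $0\preceq\Gamma\preceq I$ on $\mathcal H$, put
$$\epsilon_\Gamma(B)=\tfrac12\langle\zeta_B,\Gamma\zeta_B\rangle.$$
With $\Pi_V$ the orthogonal projection, $\Gamma=I-\Pi_V$ gives $\epsilon(V,B)$. The choice $\Gamma=\exp(-2\eta\alpha\sum_i\varphi_i\varphi_i^T)$ gives the error at time $\alpha$ along the mean path of online learning, with learning rate $\eta$ and zero initial readout.

The best error that $K$ features reach on a fraction $e^{-\beta N}$ of the teachers is
$$\mathcal E_N(K,\beta)=\inf\big\{\epsilon_0:\ \mu\{\epsilon(V,B)\le\epsilon_0\}\ge e^{-\beta N}\text{ for some }V\text{ with }\dim V\le K\big\}.$$

For operators, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms. We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. We use standard properties of the entropy $S(\omega)=-\operatorname{tr}\omega\ln\omega$ of a positive operator of unit trace (Ohya and Petz, 1993).

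Finally, $P_d$ is the Gegenbauer polynomial of the sphere under consideration, normalized by $P_d(1)=1$. The coefficients in
$$z^j=\sum_{d\le j}p_{j,d}P_d(z)\tag{1}$$
form a probability distribution in $d$.

## 4 Order Parameters of the System

Let $\mathcal G_\Lambda$ be the set of pairs $(m,C)$ with $|m|^2+\operatorname{tr}C=1$ and $0\prec C\preceq(\Lambda/N)I$. For $X\sim\mathcal N(m,C)$, define the cost and the mean error
$$s(C)=-\frac1{2N}\ln\det(NC),\qquad \epsilon_\Gamma(m,C)=\mathbb E\,\epsilon_\Gamma(X/|X|).$$
With $\inf\emptyset=\infty$, set
$$\mathcal I_\Gamma(\epsilon_0)=\inf\{s(C):(m,C)\in\mathcal G_\Lambda,\ \epsilon_\Gamma(m,C)\le\epsilon_0\}.$$

**Theorem 1.** *Fix $g$, $\delta>0$ and $\Lambda\ge1/\delta$. For all sufficiently large $N$, simultaneously for all $0\preceq\Gamma\preceq I$ and all $\epsilon_0$,*
$$\mathcal I_\Gamma(\epsilon_0+\delta)-\delta\ \le\ -\frac1N\ln\mu\{\epsilon_\Gamma\le\epsilon_0\}\ \le\ \mathcal I_\Gamma(\epsilon_0-\delta)+\delta.$$

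The set of learnable teachers need not resemble a Gaussian cloud. The next theorem shows that any distribution nevertheless splits, at negligible cost, into pieces that a student cannot distinguish from Gaussians. Write $\Phi(x)=(1,x,\dots,x^{\otimes L})$.

**Theorem 2.** *Let $B$ be any random unit vector in $\mathbb R^N$, $N\ge2$. Let $L\ge1$ and $1\le T\le N^{1/6}$ be integers. There is a random variable $Y$ with $I(B;Y)\le N/T$ and the following property. If $X$ is, given $Y$, Gaussian with the conditional mean and covariance of $B$, then*
$$\mathbb E\,\Big\|\mathbb E\big[\Phi(B)\Phi(B)^T-\Phi(X)\Phi(X)^T\,\big|\,Y\big]\Big\|_1\le c_L\Big(\sqrt{\frac{\ln N}{T}}+\frac{T^3}{\sqrt N}\Big),\tag{2}$$
*where $c_L$ depends only on $L$.*

The proof is in Appendix A.1.

*Proof of Theorem 1.* Put $\Psi(x)=(a_kx^{\otimes k})_{k\le L}$ and $F(x)=\frac12\langle\Psi(x),\Gamma\Psi(x)\rangle$. Choose $L\ge2$, depending only on $g$ and $\delta$, so that $|F-\epsilon_\Gamma|\le\delta/3$ on the sphere. Uniformly in $N$ and $\Gamma$,
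$$|F(x)-F(x')|\le c\,(1+|x|+|x'|)^{2L}|x-x'|.$$
Among random vectors whose norms have bounded moments, a change of size $o(1)$ in $L^2$ therefore changes $\mathbb EF$ by $o(1)$. Also, if $X\sim\mathcal N(m,C)$ and $\mathbb E|X|^2\le1$, then
$$\operatorname{Var}|X|^2=2\|C\|_2^2+4m^TCm\le4\|C\|.\tag{3}$$
Let $\mathcal A=\{\epsilon_\Gamma\le\epsilon_0\}$ and $\gamma_N=\mathcal N(0,I/N)$.

*Right inequality.* Take $(m,C)\in\mathcal G_\Lambda$ with $\epsilon_\Gamma(m,C)\le\epsilon_0-\delta$. Write $X=m+C^{1/2}Z$ with $Z$ standard normal. Since $0\le\epsilon_\Gamma\le\kappa(1)/2$, Markov's inequality gives $X/|X|\in\mathcal A$ with probability at least $\min(1,2\delta/\kappa(1))$.

The log-density of $\mathcal N(m,C)$ relative to $\gamma_N$, evaluated at $X$, equals
$$Ns(C)+\tfrac12(N|X|^2-|Z|^2).$$
By (3), the second term is centered with variance $O(N)$. It is thus at most $\delta N/2$ with probability $1-o(1)$. Directions are uniform under $\gamma_N$, so a change of measure gives $\mu(\mathcal A)\ge e^{-N(s(C)+\delta)}$ for large $N$.

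*Left inequality.* We may assume $\mu(\mathcal A)=e^{-\beta N}>0$. Apply Theorem 2 to $\nu=\mu(\cdot\,|\mathcal A)$ with $T=\lceil\ln^2N\rceil$. By Markov's inequality, there is a posterior $\nu'$, carried by $\mathcal A$, for which the trace norm in (2) is $o(1)$ and
$$D(\nu'\|\mu)=\beta N+D(\nu'\|\nu)\le\beta N+3N/T.$$
Let $X\sim\mathcal N(m,C)$ have the mean and covariance of $\nu'$. Then
$$\mathbb EF(X)\le\epsilon_0+\delta/3+o(1).\tag{4}$$
The polynomial $(|x|^2-1)^2$ is a quadratic form in $\Phi(x)$ of norm 2 and vanishes on the sphere. Testing against it and using the equality in (3) gives $\|C\|=o(1)$.

To bound the cost, let $\hat B=\chi B$, where $B\sim\nu'$ and $N\chi^2$ is an independent chi-square variable with $N$ degrees of freedom. The law of $\hat B$ has relative entropy $D(\nu'\|\mu)$ with respect to $\gamma_N$. Its mean and covariance satisfy $|\hat m|^2+\operatorname{tr}\hat C=1$. Since Gaussians maximize entropy at given covariance,
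$$s(\hat C)\le D(\nu'\|\mu)/N\le\beta+o(1).$$
We have $\mathbb E|\hat B-B|^2\le2/N$. A jointly Gaussian pair with the first two moments of $(B,\hat B)$ obeys the same bound. Hence (4) also holds for $\mathcal N(\hat m,\hat C)$, and $\|\hat C\|=o(1)$.

Now cap the eigenvalues of $\hat C$ at $\Lambda/N$, obtaining $C'$. From $\ln x\le x$ and $\operatorname{tr}\hat C\le1$ we get $s(C')\le s(\hat C)+1/(2\Lambda)$. The law $\mathcal N(\hat m,\hat C)$ is the mixture of $\mathcal N(m',C')$ over $m'\sim\mathcal N(\hat m,\hat C-C')$. By (3), rescaling $m'$ to length $\sqrt{1-\operatorname{tr}C'}$ changes it by $o(1)$ in $L^2$. Some rescaled value therefore gives a pair $(m',C')\in\mathcal G_\Lambda$ satisfying (4). Using (3) once more to normalize the Gaussian vector,
$$\epsilon_\Gamma(m',C')\le\epsilon_0+2\delta/3+o(1),\qquad s(C')\le\beta+\delta/2+o(1).$$
All error terms are uniform in $\Gamma$ and $\epsilon_0$. ∎

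## 5 Asymptotic Generalization Error at Polynomial Width

We first consider the RFM, where the learnable teachers can be described directly. Write $R_i=J_i\cdot B$ and $f(z)=\sum_{k>\ell}a_k^2z^k$.

**Theorem 3.** *Fix an integer $\ell\ge1$ with $f(1)>0$, and let $N^{\ell+\delta}\le K\le N^{\ell+1-\delta}$ for a fixed $\delta>0$. For the RFM, the following limits hold in probability over the student vectors. First,*
$$\sup_{|B|=1}\Big|2\epsilon(V,B)-f(1)+\frac1{f(1)}\sum_if(R_i)^2\Big|\to0.\tag{5}$$
*Second, for fixed $0<R<1$ and $\epsilon_R=\frac12[f(1)-f(R)^2/f(1)]$,*
$$\frac1N\ln\mu\{\epsilon(V,B)\le\epsilon_R\}\to\frac12\ln(1-R^2).$$
*Third, for a teacher drawn uniformly from this set, $\max_i|R_i|\to R$.*

The proof is in Appendix A.2. At these widths, the mechanism proposed by Worschech and Rosenow is thus the dominant way to get below the plateau $f(1)/2$.

Other features can do better. To describe the optimum, put
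$$w_j(q)=\frac{\kappa^{(j)}(q)}{j!}(1-q)^j=\sum_{k\ge j}a_k^2\binom kj(1-q)^jq^{k-j}.\tag{6}$$
Let $\lambda$ be a positive random variable with finitely many values and mean one, and let $\lambda_1,\dots,\lambda_\ell$ be independent copies. For $\rho\in(0,\infty]$, define
$$\Theta_\rho(\lambda)=\max\{\mathbb E[\lambda_1\cdots\lambda_\ell\,\psi]:\ 0\le\psi\le1,\ \mathbb E\psi\le\rho\}.$$
This is the mass carried by the largest fraction $\rho$ of the products. It equals 1 when $\rho\ge1$.

**Theorem 4.** *Fix $\beta>0$ and an integer $\ell\ge0$. Suppose that $\ell!\,K/N^\ell\to\rho\in(0,\infty]$ and $K=o(N^{\ell+1})$. Then*
$$\mathcal E_N(K,\beta)\to\inf_{q,\lambda}\ \frac12\Big[\kappa(1)-\sum_{j<\ell}w_j(q)-w_\ell(q)\Theta_\rho(\lambda)\Big],\tag{7}$$
*where the infimum is over $0\le q<1$ and $\lambda$ as above with*
$$-\tfrac12\ln(1-q)-\tfrac12\mathbb E\ln\lambda\le\beta.\tag{8}$$

Every polynomially bounded sequence of widths has a subsequence of this type.

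*Proof.* Fix $\Lambda$ and $(m,C)\in\mathcal G_\Lambda$. Let $q=|m|^2$, and let $\lambda$ be a uniformly chosen eigenvalue of $NC/(1-q)$. Then $s(C)$ is the left side of (8). We claim that
$$\inf_{\dim V\le K}\epsilon_{I-\Pi_V}(m,C)$$
equals the objective in (7) up to $o(1)$, uniformly on $\mathcal G_\Lambda$. By the truncation in Section 4, we may assume that $g$ has finite degree $L$ and work with $\frac12\mathbb E\operatorname{dist}(\Psi(m+G),V)^2$, where $G\sim\mathcal N(0,C)$.

Project $G$ onto $m^\perp$. This changes $G$ by $O(N^{-1/2})$ in $L^2$. By interlacing, it changes the eigenvalues $C_i$ of $C$ by at most $\Lambda/N$ in total. For $y,y'\perp m$,
$$\langle\Psi(m+y),\Psi(m+y')\rangle=\kappa(q+y\cdot y').$$
Comparing homogeneous parts gives
$$\Psi(m+y)=\sum_j\sqrt{\kappa^{(j)}(q)/j!}\;U_j\,y^{\otimes j},$$
where the $U_j$ are isometries from $\mathrm{Sym}^j(m^\perp)$ into $\mathcal H$ with orthogonal ranges.

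Replace each $G^{\otimes j}$ by its Wick power, that is, its component in the $j$-th Wiener chaos. Every term removed contains a tensor factor $C$, so the change is $O(\|C\|_2)=O(N^{-1/2})$ in $L^2$. Wick powers of different orders are uncorrelated, and the $j$-th has second-moment operator $j!\,C^{\otimes j}$ on symmetric tensors. The second-moment operator of the resulting vector in $\mathcal H$ therefore has eigenvalues
$$\kappa^{(j)}(q)\,C_{i_1}\cdots C_{i_j},\qquad i_1\le\dots\le i_j,\quad 0\le j\le L.$$
The optimal $V$ removes the $K$ largest of these from the mean squared distance.

Level $j$ has $O(N^j)$ eigenvalues of size $O(N^{-j})$, with sum $w_j(q)+o(1)$. Levels above $\ell$ can thus contribute only $O(K/N^{\ell+1})=o(1)$ to what is removed. Taking all levels below $\ell$ uses $O(N^{\ell-1})$ dimensions, which costs $O(1/N)$ at level $\ell$. Repeated indices at level $\ell$ also contribute $O(1/N)$. Finally, $K$ sets of $\ell$ distinct indices correspond to a fraction $\ell!K/N^\ell$ of all ordered tuples. Level $\ell$ therefore contributes $w_\ell(q)\Theta_\rho(\lambda)+o(1)$. This proves the claim.

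Call the right side of (7) $\mathcal E(\beta)$. The left inequality of Theorem 1 now gives, for every $\delta>0$,
$$\liminf\mathcal E_N(K,\beta)\ge\mathcal E(\beta+2\delta)-\delta.$$
Every admissible $(q,\lambda)$ is a limit of pairs in a fixed $\mathcal G_\Lambda$ with diagonal $C$. The right inequality therefore gives, for $2\delta<\beta$,
$$\limsup\mathcal E_N(K,\beta)\le\mathcal E(\beta-2\delta)+\delta.$$

It remains to show that the nonincreasing function $\mathcal E$ is continuous on $(0,\infty)$. Replace $(q,\lambda)$ by $((1-t)q,(1-t)\lambda+t)$. By convexity, the new cost is at most $1-t$ times the old one. The new $\Theta_\rho$ is at least $(1-t)^\ell$ times the old one, and each $w_j$ is uniformly continuous on $[0,1]$. Thus $\mathcal E((1-t)\beta)\le\mathcal E(\beta)+o(1)$ as $t\to0$, uniformly in $\beta$. ∎

For $\rho\ge1$, the optimum is $\lambda=1$ and $q=1-e^{-2\beta}$. In particular, for $N\le K=o(N^2)$,
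$$\mathcal E_{\rm erf}=\frac16-\frac1\pi\arcsin\frac q2-\frac{1-q}{\pi\sqrt{4-q^2}},\qquad \mathcal E_{\rm ReLU}=\frac{\arccos q-\sqrt{1-q^2}}{4\pi}.$$
As $q\to0$, these reduce to the two plateaus of Worschech and Rosenow. The volume in Theorem 3 corresponds to $q=R^2$. For ReLU and $R\to1$, the RFM error is of order $1-R^2$, whereas optimal features reach order $(1-R^2)^{3/2}$ on the same volume.

For $\rho<1$ and $a_\ell\ne0$, the covariance is an essential order parameter. As $\beta\to0$, the choice $\lambda=1$ lowers the plateau by only $O(\beta)$. Taking $q=0$ and $\lambda=1\pm\sqrt\beta$ with equal probabilities lowers it by an amount of order $\sqrt\beta$.

## 6 Approach to Perfect Learning

At superpolynomial width the error tends to zero, and the additive accuracy of Theorem 1 no longer suffices. Define $\tau$ and the degree $k_K$ by
$$h(\tau)=(1+\tau)\ln(1+\tau)-\tau\ln\tau,\qquad Nh(\tau)=\ln K,\qquad k_K=N\tau(1+\tau).$$

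**Theorem 5.** *Suppose that $\sum_{k>x}a_k^2\sim Ax^{-\gamma}$ as $x\to\infty$, with $A,\gamma>0$. Let $\ln K/\ln N\to\infty$ and $\ln K=O(N)$. For every fixed $\beta>0$,*
$$\mathcal E_N(K,\beta)=(1+o(1))\,\frac A2\,e^{-2\gamma\beta}\,k_K^{-\gamma}.$$
*This value is attained asymptotically by a two-layer student with $K$ hidden units and activation $g$.*

For ReLU, $a_k^2=((k-3)!!)^2/(2\pi k!)$ for even $k\ge2$, and $a_k=0$ for odd $k\ge3$. Hence $\gamma=3/2$ and $A=1/(3\sqrt{2\pi^3})$. For fixed $0<x<1$, the largest fraction of teachers that $K$ features can learn to error $x\cdot\frac A2k_K^{-3/2}$ is therefore $x^{N/3+o(N)}$.

The lower bound compares two estimates of one entropy. Consider the unit vectors
$$\mathsf e_x=e^{-|x|^2/2}\big(x^{\otimes j}/\sqrt{j!}\big)_{j\ge0},\qquad\langle\mathsf e_x,\mathsf e_y\rangle=e^{-|x-y|^2/2}.$$
Write $S(X)=S(\mathbb E\,\mathsf e_X\mathsf e_X^T)$, and define $\mathsf G$ by $\mathsf G(t(1+t))=h(t)$.

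**Lemma 6.** *If $X\in\mathbb R^N$ has finite second moment and differential entropy $\frac N2\ln(2\pi ev)$ with $v>0$, then $S(X)\ge N\mathsf G(v)$.*

The proof is in Appendix A.3. Under the hypotheses of Theorem 5, $\tau$ is bounded and $k_K\asymp N\tau\to\infty$.

**Lemma 7.** *Let $K$ be as in Theorem 5. Fix $\beta',\delta>0$ and $e^{2\beta'}<x<x'$. For large $N$, every integer $k\in[xk_K,x'k_K]$ and every subspace $W\subset\mathrm{Sym}^k(\mathbb R^N)$ with $\dim W\le K$ satisfy*
$$\mu\{|\Pi_WB^{\otimes k}|^2\ge\delta\}\le e^{-\beta'N}.$$

*Proof.* Suppose that this set $\mathcal A$ has larger measure along a sequence $N\to\infty$. Draw $B$ uniformly from $\mathcal A$, and put $\omega_j=\mathbb E(BB^T)^{\otimes j}$.

We first enlarge $W$. The operator $\mathsf N_B=\sum_{i\le k}(BB^T)_i$, whose $i$-th term acts on the $i$-th tensor factor, has eigenvalues $0,\dots,k$. Its top eigenspace is spanned by $B^{\otimes k}$. Let $T_r$ be the Chebyshev polynomial of degree $r=\lceil k^{2/3}\rceil$, and set
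$$p(j)=T_r\Big(\frac j{k-1}\Big)\Big/T_r\Big(\frac k{k-1}\Big).$$
Then $p(k)=1$. Since $T_r(1+y)\ge1+r^2y$ for $y\ge0$, we also have $|p(j)|\le k^{-1/3}$ for $0\le j\le k-1$. For $w=\Pi_WB^{\otimes k}$, the vector $p(\mathsf N_B)w$ is therefore within $k^{-1/3}$ of $|w|^2B^{\otimes k}$, where $|w|^2\ge\delta$.

The operator $p(\mathsf N_B)$ is a polynomial of degree at most $2r$ in $B$. Applying its coefficients to $W$ gives a single space $W'$ of dimension at most $K(N+1)^{2r}$ that contains all these vectors. Hence $\operatorname{tr}(\Pi_{W'}\omega_k)=1-o(1)$. Deleting off-diagonal blocks does not decrease entropy, so
$$S(\omega_k)\le\ln2+\ln\dim W'+o(1)\ln\dim\mathrm{Sym}^k\le(1+o(1))\ln K.\tag{9}$$
Here we used $\ln\dim\mathrm{Sym}^k\le Nh(k/N)=O(\ln K)$ and $r\ln N=o(\ln K)$. The latter follows from $\ln K\ge N\tau\ln(1+1/\tau)$, on treating $N\tau\le\sqrt N$ and $N\tau>\sqrt N$ separately.

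Choose $\theta<1$ with $b=\theta xe^{-2\beta'}>1$, and let $X=\sqrt{\theta k}\,\chi B$ with $\chi$ as in Section 4. Its differential entropy is $\frac N2\ln(2\pi e\theta k/N)+\ln\mu(\mathcal A)$. Lemma 6 gives
$$S(X)\ge N\mathsf G(bk_K/N)\ge(1+c)\ln K\tag{10}$$
for some constant $c>0$. Indeed, $k_K/N$ is bounded, and $\mathsf G(bv)/\mathsf G(v)$ is continuous, exceeds 1, and tends to $b$ as $v\to0$.

The degree-$j$ diagonal block of $\mathbb E\,\mathsf e_X\mathsf e_X^T$ is $\mathbb P(n=j)\,\omega_j$, where $n$ is conditionally Poisson with mean $\theta k\chi^2$. The Shannon entropy of $n$ is at most $\ln(e(k+1))$. The sequence $S(\omega_j)$ is subadditive, and it is nondecreasing by (17) below. Thus
$$S(X)\le\ln(e(k+1))+\mathbb E\lceil n/k\rceil\,S(\omega_k).$$
Since $n/k\to\theta<1$ in $L^2$, we have $\mathbb E\lceil n/k\rceil\le1+o(1)$. Now (9) contradicts (10). ∎

*Proof of Theorem 5. Lower bound.* Let $W_k$ be the projection of $V$ onto $\mathrm{Sym}^k$. Then
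$$2\epsilon(V,B)\ge\sum_ka_k^2\big(1-|\Pi_{W_k}B^{\otimes k}|^2\big).$$
Apply Lemma 7 with $\beta'>\beta$, and take a union bound over the $O(N)$ degrees involved. Every set of measure at least $e^{-\beta N}$ then contains a teacher with
$$2\epsilon(V,B)\ge(1-\delta)\sum_{xk_K<k\le x'k_K}a_k^2.$$
After $N\to\infty$, let $\delta\to0$, $x'\to\infty$, $\beta'\downarrow\beta$ and $x\downarrow e^{2\beta}$.

*Upper bound.* Fix $0<q<1-e^{-2\beta}$, a small $\delta>0$ and a unit vector $u$. Let $y,y_1,\dots,y_K$ be independent uniform unit vectors in $u^\perp$, which has dimension $n=N-1$. Put
$$B=\sqrt q\,u+\sqrt{1-q}\,y,\qquad J_i=\sqrt q\,u+\sqrt{1-q}\,y_i.$$
Let $\mathcal Z$ be the reproducing kernel of the spherical harmonics on $u^\perp$ of degree at most $\ell=\lfloor(1-\delta)N\tau\rfloor$. Their number $D_\ell$ satisfies $D_\ell\le e^{Nh(\ell/N)}\le K^{1-c}$ for some $c>0$.

Choose $c_i=\mathcal Z(y_i,y)/K$. Averaged over the $y_i$, the student equals the projection of $y\mapsto\zeta_B$ onto these harmonics. Its variance is at most $\kappa(1)D_\ell/K$. The map $y\mapsto\zeta_B$ has kernel $\sum_jw_j(q)(y\cdot y')^j$, so (1) gives
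$$2\,\mathbb E\,\epsilon(V,B)\le\sum_jw_j(q)\sum_{d>\ell}p_{j,d}+\kappa(1)K^{-c}.\tag{11}$$

Apply the spherical Laplacian once and twice to (1), and evaluate at $z=1$. This shows that under $p_{j,\cdot}$, the variable $d(d+n-2)$ has mean $j(n-1)$ and variance $2(n-1)j(j-1)$. For large $N$ we have $\ell(\ell+n-2)\ge(1-2\delta)(n-1)k_K$. Chebyshev's inequality gives $\sum_{d>\ell}p_{j,d}=o(1)$, uniformly for $j\le(1-3\delta)k_K$.

Insert the binomial form (6) into (11). Degrees $k\le\ell$ contribute nothing. By concentration of the binomial distribution, degrees $\ell<k\le(1-4\delta)k_K/(1-q)$ contribute $o(1)\sum_{k>\ell}a_k^2=o(k_K^{-\gamma})$. Since $K^{-c}$ is smaller than every power of $N$,
$$2\,\mathbb E\,\epsilon(V,B)\le(1+o(1))\,A\Big(\frac{(1-4\delta)k_K}{1-q}\Big)^{-\gamma}.$$
Fix student vectors for which this holds on average over $y$. By Markov's inequality, a fraction at least $\delta/2$ of the $y$ satisfies the bound with an extra factor $1+\delta$.

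For these $y$, let $u\cdot B$ vary within $N^{-\gamma-2}$ of $\sqrt q$. This changes $\zeta_B$ by $o(k_K^{-\gamma/2})$, because $k_K=O(N)$ and
$$|\zeta_B-\zeta_{B'}|^2\le\kappa(1)N^2|B-B'|^2+4\sum_{k>N^2}a_k^2.$$
Under $\mu$, the overlap $R=u\cdot B$ is independent of $y$ and has density proportional to $(1-R^2)^{(N-3)/2}$. The resulting set of teachers thus has measure $(1-q)^{N/2}e^{o(N)}\ge e^{-\beta N}$. Finally let $\delta\to0$ and $q\uparrow1-e^{-2\beta}$. ∎

## 7 Conclusion

For single-neuron teachers and Gaussian inputs, a mean and a covariance determine the exponential volume of teachers that any frozen network can learn. For the RFM at widths polynomially separated from integer powers of $N$, above the linear scale, this volume comes from one aligned student vector. For optimal features we computed it at all polynomial widths, and up to exponential width for power-law Hermite tails. Two cases remain open: an explicit rate for the RFM itself at $K\propto N^\ell$, and sharp asymptotics for the error function activation at superpolynomial width.

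## Appendix

### A.1 Gaussian moments after conditioning

We prove Theorem 2. The idea is that a very noisy observation of $B$ already determines the Hessian of each test polynomial accurately enough for an approximate Gaussian integration by parts.

*Choice of $Y$.* Let $Y_j=B+\sigma Z_j$, with independent standard normal $Z_j$ and $\sigma^2=T^2/N$. For $j\le T$,
$$I(B;Y_1,\dots,Y_j)\le j/(2\sigma^2)\le N/T.$$
Let $m_j$ and $M_j$ be the conditional expectations of $B$ and $BB^T$ given the first $j$ observations. Orthogonality of martingale increments gives $\sum_{j<T}\mathbb E|m_{j+2}-m_j|^2\le2$. The quantum Pinsker inequality and the martingale property give
$$\mathbb E\|M_{j+1}-M_j\|_1^2\le2\,\mathbb ED(M_{j+1}\|M_j)=2\,\mathbb E[S(M_j)-S(M_{j+1})].$$
These terms sum to at most $2\ln N$. Hence, for some $0\le j<T$,
$$\mathbb E|m_{j+2}-m_j|^2+\mathbb E\|M_{j+1}-M_j\|_1^2\le(2+2\ln N)/T.$$

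Take $Y=(Y_1,\dots,Y_j)$, and condition on it from now on. Let $m$ and $C$ be the conditional mean and covariance, and put $U=B-m$. Write $Y'=U+\sigma Z_{j+1}$ and $Y''=U+\sigma Z_{j+2}$. Define
$$\Delta=\big(\mathbb E|\mathbb E[U|Y',Y'']|^2\big)^{1/2}+\mathbb E\big\|\mathbb E[UU^T|Y']-C\big\|_1.$$
The matrix in the last term is $M_{j+1}-M_j-(m_{j+1}-m)m^T-m(m_{j+1}-m)^T$. The average of $\Delta$ over $Y$ is therefore $O(\sqrt{\ln N/T})$.

*Derivative bounds.* Let $F(x)=\langle\Phi(x),Q\Phi(x)\rangle$ with $\|Q\|\le1$. By the product rule, $\nabla^iF(x)$ is a sum of $O_L(1)$ tensors. Consider one in which $a$ derivatives fall on the left factor. After a permutation of indices, it is an $N^a\times N^{i-a}$ matrix of operator norm at most $(1+|x|)^{2L}$. Its rank is at most $N^{\lfloor i/2\rfloor}$, which bounds its Hilbert–Schmidt norm.

Fix $b\in\mathbb R^N$ and $0\le t\le1$. Put $W(x)=(\nabla F)(b+tx)$ and $H=\nabla W$. With $A=c_L(3+|b|)^{2L}$, we obtain for $|x|\le2$
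$$|W|\le A,\qquad\|H\|\le A,\qquad\|\nabla^iH\|_2^2\le A^2N^{\lfloor i/2\rfloor+1}.$$
Since $T^4\le N$, we have $\sigma^{2i}N^{\lfloor i/2\rfloor+1}\le T^4$ for all $i\ge1$. Therefore
$$\sum_{i\ge1}\frac{\sigma^{2i}}{i!}\|\nabla^iH\|_2^2\le2A^2T^4.\tag{12}$$

*Integration by parts.* For a tensor-valued polynomial $p$, let $\hat p=\exp(-\frac{\sigma^2}2\sum_a\partial_a^2)\,p$. Then $\mathbb E\nabla^i\hat p(x+\sigma Z)=\nabla^ip(x)$, so the Hermite expansion in $Z$ gives
$$\mathbb E\|\hat p(x+\sigma Z)-p(x)\|_2^2=\sum_{i\ge1}\frac{\sigma^{2i}}{i!}\|\nabla^ip(x)\|_2^2.\tag{13}$$
Set $H'=\mathbb E[H(U)|Y']$. The conditional expectation has no larger mean squared error than the estimator $\hat H(Y')$. Thus (12) and (13) give
$$\mathbb E\|H(U)-H'\|_2^2\le2A^2T^4.$$
Now condition on $Y'$, and apply (13) to $W(x)-H'x$ with the observation $Y''$. The vector $E=W(U)-H'U$ then satisfies
$$\mathbb E\big|E-\mathbb E[E|Y',Y'']\big|^2\le\sigma^2\,\mathbb E\|H(U)-H'\|_2^2+2\sigma^2A^2T^4\le4A^2T^6/N.$$
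We have $|E|\le3A$ and $\mathbb E|U|^2\le1$. Splitting $E$ into its conditional expectation and the remainder gives
$$|\mathbb E\,U\cdot E|\le3A\Delta+2AT^3/\sqrt N.$$
Moreover, $\mathbb E\,U\cdot H'U=\mathbb E\operatorname{tr}(H'\,\mathbb E[UU^T|Y'])$ differs from $\mathbb E\operatorname{tr}(CH(U))$ by at most $A\Delta$. Hence
$$\big|\mathbb E\,U\cdot W(U)-\mathbb E\operatorname{tr}(CH(U))\big|\le4A\,(\Delta+T^3/\sqrt N).\tag{14}$$

*Interpolation.* Let $G\sim\mathcal N(0,C)$ be independent of $U$, and put $x_\theta=m+U\sin\theta+G\cos\theta$. Gaussian integration by parts in $G$ gives
$$\frac d{d\theta}\mathbb EF(x_\theta)=\cos\theta\;\mathbb E\big[U\cdot\nabla F(x_\theta)-\sin\theta\operatorname{tr}(C\nabla^2F(x_\theta))\big].$$
Given $G$, apply (14) with $b=m+G\cos\theta$ and $t=\sin\theta$. Since $\operatorname{tr}C\le1$, the mean of $A$ is $O_L(1)$. Integrating over $[0,\pi/2]$ yields
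$$|\mathbb EF(B)-\mathbb EF(m+G)|\le c_L(\Delta+T^3/\sqrt N).$$
For each value of $Y$, this bound is uniform in $Q$. Taking the supremum over $Q$ and then averaging over $Y$ proves (2). ∎

### A.2 Details on the random feature model

We prove Theorem 3. Expand $\kappa=\sum_db_dP_d$ on the sphere of $\mathbb R^N$, and let $\kappa_>$ be the part with $d>\ell$. Since $p_{j,j}\to1$ for each $j$, we have $\sum_d|b_d-a_d^2|\to0$.

Laplace's formula states that $P_d(z)=\mathbb E(z+\mathrm i\sqrt{1-z^2}\,U)^d$, where $U$ is one coordinate of a uniform unit vector in $\mathbb R^{N-1}$. It shows that $\kappa_>\to f$ uniformly on $[-1,1]$, and that
$$|P_d(z)|\le c_j(|z|^j+N^{-j/2})\qquad\text{for all }d\ge j.\tag{15}$$

Three facts hold with probability tending to one.

(a) *The matrix $H_{ij}=\kappa_>(J_i\cdot J_j)$ satisfies $\|H-f(1)I\|=o(1)$.* Proposition 3 of Ghorbani et al. (2021) gives $\mathbb E\|(P_d(J_i\cdot J_j))_{ij}-I\|\to0$ for fixed $d$ whenever $K\le N^{d-\delta}$. This handles $\ell<d<2\ell+2$. For the remaining degrees, bound the off-diagonal row sums using (15) and $\max_{i\ne j}|J_i\cdot J_j|=O(\sqrt{\ln N/N})$.

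(b) *Let $\mathcal Y(x)$ list an orthonormal basis of the $D=O(N^\ell)$ harmonics of degree at most $\ell$. Then $\sum_i\mathcal Y(J_i)\mathcal Y(J_i)^T\succeq\frac K2I$.* Since $|\mathcal Y(x)|^2=D$, the matrix Chernoff inequality bounds the failure probability by $De^{-K/(8D)}$.

(c) *Every set of at most $s=\lceil N/\ln^2N\rceil$ student vectors has a Gram matrix of norm $1+o(1)$.* An $N\times s$ standard Gaussian matrix has norm above $\sqrt N+\sqrt s+t$ with probability at most $e^{-t^2/2}$. Take a union bound, using $s\ln K=o(N)$, and normalize the columns.

Put $v_i=\kappa_>(R_i)$. By (c), for every $B$ fewer than $s$ overlaps have $R_i^2>2/s$, and their squares sum to at most $1+o(1)$. By (15), all other overlaps contribute $o(1)$ to $|v|^2$. Fix a small $\theta>0$, and let $\mathcal S=\{i:|R_i|>\theta\}$. Since $\ell\ge1$, we obtain, uniformly in $B$,
$$|\mathcal S|\le2/\theta^2,\qquad|v|=O(1),\qquad\sum_{i\notin\mathcal S}\big(v_i^2+f(R_i)^2\big)=O(\theta^2)+o(1).\tag{16}$$

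The decomposition of $\kappa$ gives
$$2\epsilon(V,B)=\min_c\Big\{\Big|\mathcal Y(B)-\sum_ic_i\mathcal Y(J_i)\Big|_*^2+\kappa_>(1)-2c\cdot v+c^THc\Big\}$$
for a seminorm $|\cdot|_*$. Dropping the first term and using (a) gives the lower bound $f(1)-|v|^2/f(1)-o(1)$.

For the upper bound, take $c=v1_{\mathcal S}/f(1)+c'$, with $c'$ chosen to make the first term vanish. By (b), this is possible with $|c'|^2=O_\theta(D/K)=o(1)$. By (16), the two bounds agree up to $O(\theta^2)+o(1)$. On $\mathcal S$ we may replace $v_i$ by $f(R_i)$. Letting $\theta\to0$ proves (5).

By (5), for any fixed $R'\in(R,1)$, the set $\{\epsilon(V,B)\le\epsilon_R\}$ contains the cap $\{R_1\ge R'\}$ with probability tending to one. This gives the lower bound on its volume.

Conversely, take $B$ in this set. Put $r^2=\sum_{i\in\mathcal S}R_i^2$ and $R_{\max}=\max_i|R_i|$. For small $\theta$, (5) and (16) show that $\mathcal S$ is nonempty, so $R_{\max}\le r$. Since $f(z)/z$ is strictly increasing on $(0,1]$,
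$$f(R)^2-O(\theta^2)-o(1)\le\sum_{i\in\mathcal S}f(R_i)^2\le r^2\,\frac{f(R_{\max})^2}{R_{\max}^2}.$$
For any $\delta'>0$, this forces $r\ge R-\delta'$ once $\theta$ is small enough.

There are only polynomially many possible sets $\mathcal S$. For each of them, (c) and the beta distribution of the projection onto a subspace of bounded dimension give
$$\mu\{r\ge r_0\}\le(1-r_0^2)^{N/2}e^{o(N)}\qquad(0<r_0<1).$$
This proves the rate. It also shows that teachers with $r>R+\delta'$ form an exponentially small share of the set. For the others, the inequality involving $R_{\max}$, together with $R_{\max}\le r$, forces $R_{\max}$ arbitrarily close to $R$ as $\theta,\delta'\to0$. ∎

### A.3 Entropy estimate

We prove Lemma 6. Let $\mathsf e$ be a random unit vector and $\omega$ a random density operator. Joint convexity of relative entropy gives
$$D\big(\mathbb E[\mathsf e\mathsf e^T\otimes\omega]\,\big\|\,\mathbb E[\mathsf e\mathsf e^T]\otimes\mathbb E\omega\big)\le\mathbb ED(\omega\|\mathbb E\omega).$$
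When the entropies are finite, this reads
$$S(\mathbb E[\mathsf e\mathsf e^T\otimes\omega])\ge S(\mathbb E\,\mathsf e\mathsf e^T)+\mathbb ES(\omega).\tag{17}$$
The entropy $S(X)$ is finite whenever $\mathbb E|X|^2<\infty$, because this quantity is the mean degree of the state.

Let $H$ denote differential entropy. For $a,b>0$, consider in every dimension the functional
$$\mathcal F(X)=S(X)-aH(X)+b\,\mathbb E|X|^2.$$
Both $S$ and $H$ are invariant under translations and rotations. For $S$, this holds because the spectrum depends only on the kernel $e^{-|x-y|^2/2}$. Since $\mathsf e_{(x_1,x_2)}$ can be identified with $\mathsf e_{x_1}\otimes\mathsf e_{x_2}$, (17) and the chain rule for $H$ give
$$\mathcal F(X_1,X_2)\ge\mathcal F(X_1)+\mathbb E\,\mathcal F(X_2\mid X_1),\tag{18}$$
with equality for independent $X_1,X_2$. The last term is the functional of the conditional law.

In one dimension, $-aH(X)+b\,\mathbb EX^2$ is, up to a constant, $a$ times the relative entropy with respect to $\mathcal N(0,a/(2b))$. It is weakly lower semicontinuous with compact sublevel sets. The term $S(X)\ge0$ is also lower semicontinuous, since weak convergence of laws implies trace-norm convergence of the states. Thus $\mathcal F$ has a minimizer, with value $\mathcal F_*$. The minimizer has finite positive variance, and it is centered by translation invariance of $S$ and $H$.

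Take two independent copies of the minimizer and rotate them by $45^\circ$. By (18),
$$2\mathcal F_*\ge\mathcal F\big((X_1+X_2)/\sqrt2\big)+\mathcal F_*.$$
The normalized sum is therefore again a minimizer. Iterating, the central limit theorem and lower semicontinuity show that a Gaussian is a minimizer.

For $X\sim\mathcal N(0,v)$, Mehler's formula shows that the state has a geometric spectrum. The sum of its squared eigenvalues is $\mathbb Ee^{-(X-X')^2}=(1+4v)^{-1/2}$, where $X'$ is an independent copy. The geometric law thus has mean $t$ with $t(1+t)=v$, and $S(X)=h(t)=\mathsf G(v)$.

Applying (18) coordinate by coordinate and letting $b\to0$, we obtain in dimension $N$
$$S(X)\ge aH(X)+N\inf_{v'>0}\Big[\mathsf G(v')-\frac a2\ln(2\pi ev')\Big].\tag{19}$$
With $y=(1+4v)^{-1/2}$, direct differentiation gives
$$2v\,\mathsf G'(v)=\frac{1-y^2}{2y}\ln\frac{1+y}{1-y}=1-\sum_{j\ge1}\frac{2y^{2j}}{4j^2-1}.$$
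This is positive and increasing in $v$, so $\mathsf G$ is convex in $\ln v$. For $a=2v\,\mathsf G'(v)$, the infimum in (19) is attained at $v'=v$. Substituting $H(X)=\frac N2\ln(2\pi ev)$ gives $S(X)\ge N\mathsf G(v)$. ∎
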